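# SHARP BOUNDS ON THE PROBABILITY OF BREAKDOWN IN HIGHLY REDUNDANT STRUCTURED REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The highest breakdown point in structured regression, found by Mili and Coakley, gives the size of the smallest set of outliers that can ruin the best equivariant estimator. We determine how common such sets must be. Let each observation be an outlier, of arbitrary value, independently with fixed probability $\varepsilon<1/2$, and put $z=2\sqrt{\varepsilon(1-\varepsilon)}$. Let $U(\delta)$ be the probability that the design loses rank when its rows are deleted independently with probability $\delta$. Assume that the redundancy of the design tends to infinity, as it does when the largest leverage tends to zero. If $U(\delta)\le1/2$ for some fixed $\delta>z$, then the smallest probability of breakdown among regression equivariant estimators is $U(z)^{1+o(1)}$. One estimator without tuning constants achieves this order, and it also has the highest breakdown point. If $U$ has threshold $\delta^*$, the breakdown probability of this estimator has threshold $(1-\sqrt{1-\delta^{*2}})/2$. For unimodular designs, and for generic designs with boundedly many nonzero entries per row, no regression equivariant estimator has a higher threshold.

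*Key words and phrases.* Structured regression, breakdown point, stochastic breakdown, critical set, reliability, trimmed least squares.

## 1. Introduction

The finite-sample breakdown point of Donoho and Huber (1983) is the least proportion of a sample that must be replaced to make an estimator unbounded. Consider the linear model
$$\mathbf y=\mathbf X\boldsymbol\theta+\mathbf e, \tag{1.1}$$
where $\mathbf X$ is $n\times p$ of rank $p$, with rows $\mathbf x_i^t$. Let $M$ be the largest number of rows lying in a proper subspace. Mili and Coakley (1996), Theorems 3.1 and 5.1, showed that the highest breakdown point of a regression equivariant estimator is
$$[(n-M+1)/2]/n, \tag{1.2}$$
where $[\cdot]$ is the integer part, and that suitably tuned D-estimators attain it. These include the least trimmed squares (LTS) estimator of Rousseeuw (1984). Related bounds are due to Davies (1993), Müller (1995) and Davies and Gather (2005). For uncontaminated carriers, Mizera and Müller (1999) showed that certain M-estimators also attain (1.2).

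The value (1.2) cannot be raised, but it describes only the weakest spot of the design. In a large sparse model it is close to zero, and estimators that attain it can behave very differently. For example, the optimally tuned LTS estimator is ruined by about $(n-M)/2$ outliers wherever they lie. For structured problems it has therefore been proposed to study the probability that randomly located outliers cause breakdown [Donoho and Huber (1983); Huber and Ronchetti (2009), Chapter 11]. We know of no counterpart of (1.2) for that probability.

This paper gives one. Let $\pi(T,\varepsilon)$ be the probability that outliers located independently at rate $\varepsilon<1/2$ can make the estimator $T$ unbounded. Let $U(\delta)$ be the probability that $\mathbf X$ loses rank when rows are deleted independently at rate $\delta$, and put
$$z(\varepsilon)=2\sqrt{\varepsilon(1-\varepsilon)}.$$
We consider sequences of designs whose redundancy (Definition 2.2) tends to infinity. This is weaker than Huber's (1973) condition that the largest leverage tend to zero. If $\varepsilon$ is fixed and $U(\delta)\le1/2$ for some fixed $\delta>z(\varepsilon)$, we prove that
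$$\min_T\pi(T,\varepsilon)=U\big(z(\varepsilon)\big)^{1+o(1)}, \tag{1.3}$$
where the minimum is over all regression equivariant estimators. A single estimator achieves both (1.2) and (1.3). Under the same redundancy assumption we find the exact rate $\varepsilon$ at which it starts to fail, and we show that this rate is the best possible for network designs and for generic sparse designs.

The main difficulty is the lower bound in (1.3). The argument behind (1.2) trades one outlier for two deleted rows and yields only $U(2\varepsilon)/2$. Since $2\varepsilon<z(\varepsilon)$, this is not the right rate.

The closest earlier results come from coding theory, where $z(\varepsilon)$ is the Bhattacharyya parameter. Hązła, Samorodnitsky and Sberlo (2021) showed that binary linear codes that correct random erasures also correct random errors. The preprint arXiv:2612.21208 shows that, among symmetric channels with a given Bhattacharyya parameter, the erasure channel leaves the most entropy in every binary linear code. These comparisons go in one direction and concern a binary alphabet. For measurements on graphs, Abbe, Bandeira, Bracher and Singer (2014) and Chen, Suh and Goldsmith (2016) gave conditions for recovering discrete labels under random noise. The conditions of the latter paper match up to constants on homogeneous graphs. By contrast, (1.3) is two-sided, applies to real designs without any homogeneity, and lets the outliers take the least favorable values.

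Section 2 describes the relevant features of a design and gives two examples. Section 3 proves the lower bound. Section 4 introduces the estimator and finds the sets of outliers it withstands. Section 5 establishes (1.3) and the critical rate, and Section 6 states what remains open.

## 2. Critical sets and redundancy

All sets of observations are subsets of $\{1,\dots,n\}$, and $\mathbf X_I$ is the submatrix with rows in $I$. For $\mathbf v\ne\mathbf 0$, the nonempty set $S(\mathbf v)=\{i:\mathbf x_i^t\mathbf v\neq0\}$ is called a *support*. Put $S(\mathbf 0)=\emptyset$. The rank lost by deleting the rows in $A$ is
$$f(A)=p-\operatorname{rank}\mathbf X_{A^c}=\dim\{\mathbf v:S(\mathbf v)\subseteq A\}.$$
Adding one index to $A$ raises $f(A)$ by $0$ or $1$.

**DEFINITION 2.1.** A *critical set* is a minimal support. We write $\mathscr C_k$ for the family of critical sets of size $k$, and $N_k$ for their number.

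These are the cocircuits of the matroid of the rows. We have $f(A)\ge1$ if and only if $A$ contains a critical set. A critical set $C$ has $f(C)=1$, since otherwise one more coordinate could be made to vanish. The smallest critical set has size $d=n-M$.

**DEFINITION 2.2.** The *redundancy* of the design is $\kappa=\min\{|A|/f(A):f(A)\ge1\}$.

Thus $N_k=0$ for $k<\kappa$. If $h_{ii}$ are the diagonal entries of the hat matrix, then
$$\kappa\ge1/\max_ih_{ii}.$$
Indeed, the orthogonal projection onto $\{\mathbf X\mathbf v:S(\mathbf v)\subseteq A\}$ has trace $f(A)$, is dominated by the hat matrix, and has zero diagonal outside $A$.

Let $R_u$ be a random set containing each index independently with probability $u$, and let $\mu_u$ be its law. Then
$$U(u)=P\{f(R_u)\ge1\}\le\sum_kN_ku^k. \tag{2.1}$$

Errors in the carriers of a structured model typically leave its permanent dependencies intact. The following definition describes such errors.

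**DEFINITION 2.3.** The *structural subspace* $V_i$ is the intersection of all subspaces that contain $\mathbf x_i$ and are spanned by rows other than the $i$th. If there are none, $V_i=\mathbb R^p$.

In general position, $V_i=\mathbb R^p$ for every $i$.

**EXAMPLE 1 (Sparsity).** Call $\mathbf X$ *generic $s$-sparse* if each row has at most $s$ nonzero entries, and a square submatrix is singular only when its pattern of zeros forces this. One-way layouts with replication are of this type, with $s=1$. Here $V_i$ contains every vector having the zeros of $\mathbf x_i$, because substituting such a vector cannot raise the rank of any submatrix.

Let column $j$ have $n_j\ge s$ nonzero entries, and delete the rows in $A$. Any $q$ columns that each retain at least $s$ nonzero entries occupy at least $q$ of the remaining rows. By Hall's theorem, the columns that retain at least $s$ entries remain independent. So $f(A)$ is at most the number of other columns, and hence
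$$\kappa\ge\frac{\min_jn_j-s}{s},\qquad U(\delta)\le\sum_jn_j^s\,\delta^{\,n_j-s}. \tag{2.2}$$

**EXAMPLE 2 (Networks).** Call $\mathbf X$ *unimodular* if, after rescaling its rows by nonzero constants, it is an integer matrix whose $p\times p$ minors lie in $\{0,\pm1\}$. This holds when each observation measures a difference along an edge of a connected multigraph, with one node as reference. Linearized line flows in a power system and additive two-way layouts with any connected pattern of cells have this form. For a graph, the critical sets are the minimal cuts and $1-U$ is the all-terminal reliability. Deleting $A$ leaves $f(A)+1$ components, so $\kappa\ge d/2$.

## 3. Lower bounds for the probability of breakdown

### 3.1. Definitions and a first bound

Fix a sample $(\mathbf X,\mathbf y)$. An estimator $T$ is regression equivariant if $T(\mathbf X,\mathbf y'+\mathbf X\mathbf v)=T(\mathbf X,\mathbf y')+\mathbf v$ for all $\mathbf y'$ and $\mathbf v$.

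**DEFINITION 3.1.** A set $B$ is *fatal* for $T$ if $\|T\|$ is unbounded as the responses $y_i$, $i\in B$, range over all real values. The *breakdown probability* is $\pi(T,\varepsilon)=P\{R_\varepsilon\text{ is fatal}\}$.

Supersets of fatal sets are fatal. Only responses are altered here, so the lower bounds below remain true when carriers may be altered too. All our bounds hold for every $\mathbf y$.

The first lemma is the argument of Rousseeuw (1984) and Mili and Coakley (1996), stated for sets.

**LEMMA 3.1.** *Let $T$ be regression equivariant. If $f(B\cup B')\ge1$, then $B$ or $B'$ is fatal.*

**PROOF.** Take $\mathbf v\ne\mathbf0$ with $S(\mathbf v)\subseteq B\cup B'$. Form $\mathbf y^*$ by adding $\lambda\mathbf x_i^t\mathbf v$ to $y_i$ for $i\in B$. Then $\mathbf y^*-\lambda\mathbf X\mathbf v$ differs from $\mathbf y$ only on $B'$. The two estimates differ by $\lambda\mathbf v$, and $\lambda$ is arbitrary. □

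Taking $B$ and $B'$ to be the two parts of a fair random split of $R_{2\varepsilon}$ gives
$$\pi(T,\varepsilon)\ge U(2\varepsilon)/2,\qquad 0<\varepsilon\le1/2. \tag{3.1}$$
To replace $2\varepsilon$ by $z(\varepsilon)$, we must control how critical sets overlap.

### 3.2. Counting critical sets

For graphs, Karger (1999) and Harris and Srinivasan (2018) compared unreliability with the expected number of failed cuts. We need such a comparison for real designs, valid also after some rows have been deleted in advance.

We use the following theorem of Bollobás (1965). Suppose that $|C_l|=k$ and $|I_l|=j$ for $l=1,\dots,N$, and that $C_l\cap I_{l'}=\emptyset$ exactly when $l=l'$. Then $N\le\binom{k+j}{k}$.

**LEMMA 3.2.** *Fix $0<z<\delta<1$, $a\in(0,1)$, $\gamma>0$ and an integer $m\ge0$. There is a $\kappa_0$, depending only on these numbers, with the following property. If $\kappa\ge\kappa_0$ and $U(\delta)\le1-a$, then for every $k$ and every set $A$ with $|A|\le mk$,*
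$$\sum_{C\in\mathscr C_k}z^{|C\setminus A|}\le e^{\gamma k}\,P\{f(A\cup R_z)\ge1\}. \tag{3.2}$$

**PROOF.** *Step 1: a set $E$ with $f(E)\le j$ contains at most $\binom{k+j}k$ members of $\mathscr C_k$.* Let $W=\{\mathbf v:S(\mathbf v)\subseteq E\}$. For a critical set $C\subseteq E$, the equations $\mathbf x_i^t\mathbf v=0$, $i\in E\setminus C$, cut out a line in $W$. Choose a set $I_C\subseteq E\setminus C$ of $f(E)-1$ indices whose equations cut out the same line. Then $I_C$ misses $C$ and meets every other critical subset of $E$. Bollobás's theorem gives the claim.

*Step 2: with $\omega=\kappa^{-1}+(z/\delta)^\kappa$, every nonempty set $K$ satisfies*
$$P\{f(K\cup R_z)\le2\omega|K|\}\ge a/2. \tag{3.3}$$
Start from $R(0)=R_\delta$ and remove each element independently at rate 1. At time $u_0=\log(\delta/z)$, the remaining set $R(u_0)$ has law $\mu_z$. With probability at least $a$ we have $f(R(0))=0$. Condition on such a value of $R(0)$, and let $g(u)$ be the conditional mean of $f(K\cup R(u))$. Then $g(0)\le|K|$.

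Let $S$ be the union of the supports contained in $K\cup R(u)$. Then $f(S)=f(K\cup R(u))$ and $|S|\ge\kappa f(S)$. Removing any element of $S\setminus K$ lowers $f(K\cup R(u))$ by one. Hence $g'\le-\kappa g+|K|$, which gives $g(u_0)\le\omega|K|$. Markov's inequality proves (3.3).

*Step 3.* Put $j=[2\omega(m+1)k]$. For $C\in\mathscr C_k$, the event $\{f(A\cup C\cup R_z)\le j\}$ has probability at least $a/2$ by (3.3). It is independent of the event $\{C\setminus A\subseteq R_z\}$. Therefore, by Step 1,
$$\frac a2\sum_{C\in\mathscr C_k}z^{|C\setminus A|}\le\sum_{C\in\mathscr C_k}P\{C\subseteq A\cup R_z,\ f(A\cup R_z)\le j\}\le\binom{k+j}kP\{f(A\cup R_z)\ge1\}.$$
We may assume $k\ge\kappa$. As $\kappa\to\infty$, the ratio $j/k$ tends to zero uniformly in $k$. So $(2/a)\binom{k+j}k\le e^{\gamma k}$ for large $\kappa$. □

In the setting of the lemma, put $c=\frac14\log(\delta/z)$. Apply (3.2) with $A=\emptyset$, with $\gamma=c$, and with $\sqrt{z\delta}$ in place of $z$. For large $\kappa$ this yields
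$$N_kz^k\le e^{-ck}\quad\text{for all }k. \tag{3.4}$$
Consequently, for fixed $\zeta\in(0,1)$ and large $\kappa$, every number $q\ge0$ satisfies
$$N_kz^k\le q\,e^{c\zeta k/2}\ \text{ for all }k\quad\Longrightarrow\quad\sum_kN_kz^k\le q^{1-\zeta}. \tag{3.5}$$
To see this, take the geometric mean of the hypothesis and (3.4), with weights $1-\zeta$ and $\zeta$. It bounds $N_kz^k$ by $q^{1-\zeta}e^{-c\zeta k/2}$, and the sum runs over $k\ge\kappa$ only.

### 3.3. The sharp lower bound

Lemma 3.1 does not say which of two sets is fatal, and an estimator may make these choices so that its failures coincide as much as possible. The next lemma shows that little is gained in this way.

Its proof plants a critical set and resamples it from the posterior, a device used for the spread lemma by Mossel, Niles-Weed, Sun and Zadik (2022). We also use Harris's (1960) inequality: under a product measure, an increasing and a decreasing function have nonpositive covariance.

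**LEMMA 3.3.** *Fix $\varepsilon\in(0,1/2)$, $z=z(\varepsilon)$, $\delta\in(z,1)$ and $\gamma>0$. Suppose that $U(\delta)\le1/2$ and $\kappa\ge\kappa_0(\varepsilon,\delta,\gamma)$. Let $k\ge1$, and let $\mathscr F$ be a family of sets that contains $B$ or $B\triangle C$ for every $B$ and every $C\in\mathscr C_k$. Then*
$$\mu_\varepsilon(\mathscr F)\ge e^{-\gamma k}N_kz^k.$$

**PROOF.** Assume $N_k>0$. Put $\tau=\sqrt{(1-\varepsilon)/\varepsilon}>1$. For a set $B$, let $\sigma_i=1$ if $i\in B$ and $\sigma_i=-1$ otherwise, and write $\sigma(A)=\sum_{i\in A}\sigma_i$. Since $\varepsilon\tau=(1-\varepsilon)/\tau=z/2$, the variable $\tau^{\sigma_i}$ has mean $z$ under $\mu_\varepsilon$. Define the increasing functions
$$Y(B)=\sum_{C\in\mathscr C_k}\tau^{\sigma(C)},\qquad Y_A(B)=\sum_{C\in\mathscr C_k}\tau^{\sigma(C\setminus A)}.$$

*Step 1: planting.* Draw $C_0$ uniformly from $\mathscr C_k$. Then put indices into $B$ independently, with probability $1/2$ inside $C_0$ and $\varepsilon$ outside. In this proof $Q$ and $E$ denote probability and expectation in this experiment. The law of $B$ and the posterior law of $C_0$ are
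$$Q(B)=\frac{\mu_\varepsilon(B)Y(B)}{N_kz^k},\qquad\rho_B(C)=\frac{\tau^{\sigma(C)}}{Y(B)}. \tag{3.6}$$
The sets $B$ and $B\triangle C_0$ have the same law, so $Q(B\in\mathscr F)\ge1/2$. To transfer this to $\mu_\varepsilon$, we show that $Y$ is usually small under $Q$.

Given $B$ and $C_0$, draw $C_1,C_2,\dots$ independently from $\rho_B$, and put $A_m=C_1\cup\dots\cup C_m$. For any set $A$,
$$Y_A/Y=\sum_C\rho_B(C)\,\tau^{-\sigma(C\cap A)}.$$
Given $B$ and $A_m$, the set $C_0$ has law $\rho_B$. Two applications of Jensen's inequality therefore give
$$E\log Y\le\log EY_{A_m}+(\log\tau)\,E\sigma(C_0\cap A_m). \tag{3.7}$$
Fix integers $b\ge\tau^2$ and $L\ge16(\log\tau)/\gamma$. We use (3.7) with $m\in\{1,b,\dots,b^{L-1}\}$.

*Step 2: the first term.* The joint probability of $(B,C_1,\dots,C_m)$ is proportional to
$$\mu_\varepsilon(B)\,Y(B)^{1-m}\prod_{l=1}^m\tau^{\sigma(C_l)}.$$
Condition on $C_1,\dots,C_m$ and on $B\cap A_m$. This fixes the last product. So $B\setminus A_m$ has a density proportional to $Y^{1-m}$ with respect to the product measure of rate $\varepsilon$. That density is nonincreasing, while $Y_{A_m}$ is nondecreasing. By Harris's inequality, the conditional mean of $Y_{A_m}$ is at most its mean under the product measure, which is $\sum_Cz^{|C\setminus A_m|}$. Since $|A_m|\le b^{L-1}k$, Lemma 3.2 gives, for large $\kappa$,
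$$\log EY_{A_m}\le\gamma k/32. \tag{3.8}$$

*Step 3: the second term.* Fix $i$, and condition on the event $i\in C_0$ and on $B\setminus\{i\}$. Then $\sigma_i$ is a fair sign. Put
$$\alpha=\sum_{C\ni i}\tau^{\sigma(C\setminus\{i\})},\qquad\beta=\sum_{C\not\ni i}\tau^{\sigma(C)},\qquad q_\pm=\frac{\beta}{\beta+\alpha\tau^{\pm1}}.$$
When $\sigma_i=\pm1$, a draw from $\rho_B$ misses $i$ with probability $q_\pm$. So the conditional mean of $\sigma_i\mathbf 1\{i\in A_m\}$ is $(q_-^m-q_+^m)/2$.

We have $q_-^b\le q_+$. This is trivial if $\beta=0$. Otherwise it follows from $(1+u/\tau)^b\ge1+bu/\tau\ge1+u\tau$ with $u=\alpha/\beta$. Thus the conditional mean is at most $(q_-^m-q_-^{bm})/2$. Over $m=1,b,\dots,b^{L-1}$, these bounds telescope to at most $1/2$.

Now sum over $i$, using $\sum_iQ(i\in C_0)=k$. For at least one of the $L$ values of $m$ we obtain $E\sigma(C_0\cap A_m)\le k/(2L)$. With (3.7) and (3.8), this shows that
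$$E\log Y\le\gamma k/16.$$

*Step 4: change of measure.* The variable $\log Y-\sigma(C_0)\log\tau$ is nonnegative, and its mean is $E\log Y$. It therefore exceeds $\gamma k/2$ with probability at most $1/8$. Also $\sigma(C_0)$ is a sum of $k$ independent fair signs, so it exceeds $3\sqrt k$ with probability at most $1/9$. Hence, with $Q$-probability at least $1/4$, both $B\in\mathscr F$ and $Y\le e^{\gamma k/2}\tau^{3\sqrt k}$. By (3.6),
$$\frac14\le\mu_\varepsilon(\mathscr F)\,\frac{e^{\gamma k/2}\tau^{3\sqrt k}}{N_kz^k}.$$
Finally, $4\tau^{3\sqrt k}\le e^{\gamma k/2}$ for large $\kappa$, because $k\ge\kappa$. □

**THEOREM 3.1.** *Fix $\varepsilon\in(0,1/2)$, $z=z(\varepsilon)$, $\delta\in(z,1)$ and $\eta>0$. If $U(\delta)\le1/2$ and $\kappa\ge\kappa_0(\varepsilon,\delta,\eta)$, then every regression equivariant estimator $T$ satisfies*
$$\pi(T,\varepsilon)\ge U(z)^{1+\eta}.$$

**PROOF.** Let $\zeta=\eta/(1+\eta)$. Since $B\cup(B\triangle C)\supseteq C$, Lemma 3.1 shows that the fatal sets satisfy the hypothesis of Lemma 3.3 for every $k$. Taking $\gamma=c\zeta/2$ gives $N_kz^k\le\pi(T,\varepsilon)e^{c\zeta k/2}$ for all $k$. By (2.1) and (3.5), $U(z)\le\pi(T,\varepsilon)^{1-\zeta}$. □

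## 4. The majority trimmed squares estimator

### 4.1. Definition and equivariance

The LTS estimator may retain any set of $h$ observations. We replace this single quota by one quota for each critical set.

**DEFINITION 4.1.** A *majority set* of a design is a set $H$ with $|H\cap C|>|C|/2$ for every critical set $C$. The *majority trimmed squares estimator* $T^*$ minimizes
$$\sum_{i\in H}(y_i-\mathbf x_i^t\boldsymbol\theta)^2$$
over $\boldsymbol\theta$ and over the majority sets $H$ of the observed design. Ties between sets are broken by a fixed ordering. If the observed design has rank less than $p$, we put $T^*=\mathbf 0$.

The set of all observations is a majority set. The intersection of two majority sets meets every critical set, so its rows have rank $p$. In particular, each majority set has a unique least squares fit. The critical sets do not depend on $\mathbf y$ or on the parametrization, so $T^*$ is regression, scale and affine equivariant at designs of full rank. In general position it is the LTS estimator with $h=[(n+p+1)/2]$.

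### 4.2. The fatal sets

The condition in the next theorem has precedents for errors in the responses. Comparing the numbers of good and bad observations in each support is the case of exponent zero in Mizera and Müller (1999). For two-way tables, compare the identifiable interaction patterns of Terbeck and Davies (1998).

**THEOREM 4.1.** *Consider any sample whose design has rank $p$.*

(i) *If $|B\cap C|<|C|/2$ for every critical set $C$, then $T^*$ stays bounded when each observation $i\in B$ is replaced by an arbitrary point of $V_i\times\mathbb R$.*

(ii) *Every other set $B$ is fatal for $T^*$.*

(iii) *Under unrestricted replacement of carriers and responses, $T^*$ has the highest breakdown point* (1.2).

**PROOF.** Let $G=B^c$ and $w(A)=|A\cap G|-|A\cap B|$. Write $S^*(\mathbf v)$ for the supports of the contaminated design. We first show that $T^*$ is bounded over all contaminations of $B$ for which
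$$w(S^*(\mathbf v))>0\quad\text{for all }\mathbf v\ne\mathbf0. \tag{4.1}$$
Under (4.1), the contaminated design has rank $p$ and $G$ is one of its majority sets. Let $\boldsymbol\theta_0$ be the least squares fit to the original sample, and let $r_0$ be the norm of its residual vector. The set $H$ selected by $T^*$ has residual norm at most $r_0$, since $(G,\boldsymbol\theta_0)$ is a competitor. With $I=G\cap H$ we get
$$\|\mathbf X_I(T^*-\boldsymbol\theta_0)\|\le2r_0.$$
Here $\mathbf X_I$ has rank $p$ and is one of finitely many submatrices of the original design. This gives a bound that does not depend on the outliers.

(i) We show by induction on $f(S)$ that $w(S)>0$ for every support $S$ of the original design. If $f(S)=1$, then $S$ is critical and this is the hypothesis.

Let $f(S)\ge2$. The rows in $S$ define nonzero linear forms on $W=\{\mathbf v:S(\mathbf v)\subseteq S\}$. Group them into classes $P_1,\dots,P_q$ of proportional forms. We have $q\ge2$, since the forms have no common zero in $W\setminus\{\mathbf0\}$. A generic vector of $W$ annihilated by $P_l$ has support $S\setminus P_l$, and $f(S\setminus P_l)=f(S)-1$. Hence
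$$(q-1)\,w(S)=\sum_{l=1}^qw(S\setminus P_l)>0.$$

Now let $\mathbf v\neq\mathbf0$, and let $F$ be the span of the rows $\mathbf x_i$ with $i\in G$ and $\mathbf x_i^t\mathbf v=0$. The set $S=\{i:\mathbf x_i\notin F\}$ is the support of a generic vector orthogonal to $F$, and $S\cap G=S^*(\mathbf v)\cap G$. If $i\in B\setminus S$, then $V_i\subseteq F$, so the new carrier is orthogonal to $\mathbf v$. Thus $w(S^*(\mathbf v))\ge w(S)>0$, which is (4.1).

(ii) Let $B$ hold at least half of the critical set $C=S(\mathbf v)$. Then every majority set $H$ meets $B\cap C$. Adding $\lambda\mathbf x_i^t\mathbf v$ to $y_i$ for $i\in B$ moves the least squares fit on $H$ by
$$\lambda(\mathbf X_H^t\mathbf X_H)^{-1}\mathbf X_{H\cap B}^t\mathbf X_{H\cap B}\mathbf v.$$
The vector multiplying $\lambda$ is nonzero, because $\mathbf X_{H\cap B}\mathbf v\ne\mathbf0$. So all the finitely many candidate fits diverge as $\lambda\to\infty$.

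(iii) If $|B|<d/2$, then $|S^*(\mathbf v)\cap G|\ge d-|B|>|B|$ whatever the new carriers are, so (4.1) holds. By (ii), some set of size $[(d+1)/2]$ is fatal. □

**REMARK 4.1.** By (i) and (ii), $\pi(T^*,\varepsilon)$ does not change if the outliers may also be leverage points in their structural subspaces.

**REMARK 4.2.** Suppose that no row is zero, and consider the LTS estimator with $h>M$, which includes the optimal tuning of Mili and Coakley. The proof of (ii), with a vector $\mathbf v$ of full support, shows that every set of more than $n-h$ observations is fatal. Since $n-h<d$, its breakdown probability tends to 1 for every $\varepsilon>0$ when $d/n\to0$.

## 5. Optimal breakdown probability and critical rate

### 5.1. The optimal probability

We now combine Sections 3 and 4.

**THEOREM 5.1.** *Fix $\varepsilon\in(0,1/2)$, $z=z(\varepsilon)$, $\delta\in(z,1)$ and $\eta\in(0,1)$. There is a $\kappa_0(\varepsilon,\delta,\eta)$ such that, at every sample whose design has $\kappa\ge\kappa_0$ and $U(\delta)\le1/2$,*
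$$U(z)^{1+\eta}\le\min_T\pi(T,\varepsilon)\le\pi(T^*,\varepsilon)\le U(z)^{1-\eta},$$
*where the minimum is over regression equivariant estimators. Moreover, $U(z)\to0$ uniformly over these designs as $\kappa\to\infty$.*

**PROOF.** The first inequality is Theorem 3.1. In the notation of Lemma 3.3, Theorem 4.1 says that $B$ is fatal for $T^*$ exactly when $\tau^{\sigma(C)}\ge1$ for some critical set $C$. Markov's inequality under $\mu_\varepsilon$ gives
$$\pi(T^*,\varepsilon)\le\sum_kN_kz^k.$$
Lemma 3.2 with $A=\emptyset$ gives $N_kz^k\le U(z)e^{c\eta k/2}$. By (3.5), the sum is at most $U(z)^{1-\eta}$. The last assertion follows from (2.1) and (3.4). □

The constant $\kappa_0$ does not depend on $n$ or $p$. The competing estimators may be tailored to the design and to $\varepsilon$, whereas $T^*$ is the same for every $\varepsilon$.

### 5.2. The critical rate

Consider a sequence of designs indexed by $n$. Each $U_n$ increases continuously and strictly from 0 to 1, so there is a unique $\delta_n$ with $U_n(\delta_n)=1/2$. Assume that $\delta_n\to\delta^*$, which can always be arranged by passing to a subsequence. The solution of $z(\varepsilon)=\delta^*$ in $[0,1/2]$ is
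$$\varepsilon_c=\frac{1-\sqrt{1-\delta^{*2}}}{2}.$$

**THEOREM 5.2.** *Suppose that $\kappa\to\infty$ and $\delta_n\to\delta^*$, and fix $\varepsilon\in(0,1/2)$. If $\varepsilon<\varepsilon_c$, then $\pi(T^*,\varepsilon)\to0$. If $\varepsilon>\varepsilon_c$, then*
$$P\{|R_\varepsilon\cap C|>|C|/2\text{ for some critical set }C\}\to1, \tag{5.1}$$
*and so $\pi(T^*,\varepsilon)\to1$.*

**PROOF.** The first assertion follows from Theorem 5.1 with $z(\varepsilon)<\delta<\delta^*$.

Suppose that $\delta^*=0$. If $U_n(\varepsilon)\le1-a$ along a subsequence for some $a>0$, then (3.4) and (2.1) give $U_n(\varepsilon/2)\to0$ along it. This contradicts $\delta_n\to0$. Hence $U_n(\varepsilon)\to1$, which implies (5.1).

Suppose that $\delta^*>0$, and put $\Delta=\varepsilon-\varepsilon_c>0$. By (2.1) there is a $k=k_n\ge\kappa$ with $N_k\delta_n^k\ge1/(4k^2)$. Let
$$g(B)=\max_{C\in\mathscr C_k}|B\cap C|.$$
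Fix $0<\gamma<\Delta^2/108$, and choose $\varepsilon_1<\varepsilon_c$ with $z(\varepsilon_1)>e^{-\gamma}\delta^*$. Lemma 3.3 applies at rate $\varepsilon_1$ to the family $\{g\ge k/2\}$. For large $n$ it gives
$$\mu_{\varepsilon_1}\{g\ge k/2\}\ge e^{-2\gamma k}/(4k^2)\ge2e^{-3\gamma k}.$$

We obtain $R_\varepsilon$ from $R_{\varepsilon_1}$ by adding each missing index independently, with probability $(\varepsilon-\varepsilon_1)/(1-\varepsilon_1)\ge\Delta$. If $|R_{\varepsilon_1}\cap C|\ge k/2$, then $|R_\varepsilon\cap C|$ has conditional mean at least $(1+\Delta)k/2$ and conditional variance at most $k/4$. By Chebyshev's inequality, for large $n$,
$$\mu_\varepsilon\{g\ge k/2+\Delta k/3\}\ge e^{-3\gamma k}.$$

Talagrand's (1995) inequality states that $\mu(\mathscr A)\,\mu\{d_T(\cdot,\mathscr A)\ge u\}\le e^{-u^2/4}$ for a product measure $\mu$. Here $d_T(B,\mathscr A)$ is the supremum, over nonnegative weight vectors of Euclidean norm 1, of the weighted Hamming distance from $B$ to $\mathscr A$. Take $\mathscr A=\{g\le k/2\}$. If $g(B)\ge k/2+\Delta k/3$, then weights $k^{-1/2}$ on a maximizing $C$ show that $d_T(B,\mathscr A)\ge\Delta\sqrt k/3$. Therefore
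$$\mu_\varepsilon(\mathscr A)\le\exp(3\gamma k-\Delta^2k/36)\to0.$$
This proves (5.1), and Theorem 4.1(ii) completes the proof. □

For the designs of Examples 1 and 2, no equivariant estimator survives beyond $\varepsilon_c$.

**THEOREM 5.3.** *Suppose that $\kappa\to\infty$ and $\delta_n\to\delta^*$. Suppose also that the designs are unimodular, or that they are generic $s$-sparse with $s$ fixed. If $\varepsilon_c<\varepsilon<1/2$, then $\pi(T_n,\varepsilon)\to1$ for every sequence of regression equivariant estimators $T_n$.*

**PROOF.** Consider a unimodular design. Rescaling rows does not change $f$, so we may use the integer matrix of Example 2 to compute it. Let $\mathscr L$ consist of the supports of the vectors in its column space modulo 2. This is a group under symmetric difference. A set of rows has rank $p$ over the reals exactly when it has rank $p$ modulo 2. Hence the critical sets are the minimal nonempty members of $\mathscr L$.

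By Lemma 3.1, each coset of $\mathscr L$ contains at most one set that is not fatal. Since $\varepsilon<1/2$, its probability is at most that of a smallest set $B$ in the coset. Such a set satisfies $|B\cap C|\le|C|/2$ for every critical $C$, because $|B\triangle C|\ge|B|$. Summing over cosets bounds $1-\pi(T_n,\varepsilon)$ by the probability that the event in (5.1) fails. This tends to zero.

Consider next a generic $s$-sparse design, and let $S_j$ be the support of column $j$. Its size satisfies $n_j\ge\kappa\to\infty$. By (2.2), $\sum_jn_j^s\delta_n^{\,n_j-s}\ge1/2$. Since $z=z(\varepsilon)>\delta^*$, it follows that
$$\sum_jz^{n_j}/n_j^3\to\infty.$$
Go through the columns in increasing order of $n_j$, selecting a column when its support misses those already selected. A selected column $j$ accounts for at most $sn_j$ columns, itself included, none with a smaller support. Thus the sum of $z^{n_j}/n_j^2$ over the selected columns also tends to infinity.

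By Lemma 3.1, at least one of any two complementary subsets of $S_j$ is fatal. The larger of the two is the less probable. So for large $n_j$, Stirling's formula gives
$$P\{R_\varepsilon\cap S_j\text{ is fatal}\}\ge P\{|R_\varepsilon\cap S_j|>n_j/2\}\ge z^{n_j}/n_j^2.$$
For the selected columns the events on the left are independent. With probability tending to one, at least one of them occurs, and then $R_\varepsilon$ is fatal. □

**EXAMPLE 1 (continued).** Let $p\to\infty$ with $s$ fixed, and let $n_j\sim\alpha\log p$ uniformly in $j$, where $\alpha>0$. There are $p^{1-o(1)}$ columns with disjoint supports. Together with (2.2), this gives $\delta^*=e^{-1/\alpha}$, and $U(\delta)=p^{1+\alpha\log\delta+o(1)}$ for $\delta<\delta^*$. The optimal breakdown probability is therefore
$$p^{\,1+\alpha\log z(\varepsilon)+o(1)}\qquad\text{for }\ \varepsilon<\varepsilon_c=\tfrac12\big(1-\sqrt{1-e^{-2/\alpha}}\big),$$
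and it tends to 1 for $\varepsilon>\varepsilon_c$. For $\alpha=1$ we have $\varepsilon_c\approx0.035$. By comparison, (3.1) excludes only rates above $0.184$, and the breakdown point (1.2) is $O(1/p)$.

**REMARK 5.1.** The assumption on the redundancy cannot be dropped. In general position $\kappa=n/p$. If $p/n\to\lambda\in(0,1)$, then $\delta^*=1-\lambda$, and Theorem 4.1 shows that $T^*$ has critical rate $\delta^*/2>\varepsilon_c$. As $\varepsilon$ increases to $\varepsilon_c$, the exponential decay rate of $U(z(\varepsilon))$ tends to zero, while that of $\pi(T^*,\varepsilon)$ does not. So (1.3) fails for these designs.

## 6. Discussion and future work

In the worst-case theory one outlier costs as much as two missing observations, and this leads to (1.2). In a highly redundant design, outliers at a subcritical rate $\varepsilon$ cost as much, on the logarithmic scale, as missing observations at rate $2\sqrt{\varepsilon(1-\varepsilon)}$. The optimal breakdown probability can then be read from $U$, which involves neither responses nor estimators. Achieving it requires no sacrifice of breakdown point.

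Two questions remain open. First, Theorem 5.1 covers every sequence of designs with $\kappa\to\infty$ below the critical rate, but we have shown that all equivariant estimators fail above that rate only for the designs of Theorem 5.3. For other such sequences, Theorem 5.2 and (3.1) place the highest tolerable rate between $\varepsilon_c$ and $\delta^*/2$. We conjecture that it equals $\varepsilon_c$. Second, $T^*$ is defined by a search over subsets, as LTS is, and we make no claim that it can be computed quickly. It would be useful to know for which designs an efficient algorithm achieves (1.3).
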